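# Nearly Optimal Log-Squared Bayes Regret for Mixed-Effect Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effect Thompson sampling (`meTS`) explores $K$ actions whose $d$-dimensional parameters are coupled through shared effects. Its known Bayes regret bound grows as $\sqrt T$. We prove that the unmodified algorithm has regret
$$\mathcal O\big(dK\min\{d^{1/4},\sqrt{\log T}\}\,\log^2T\cdot\log(dK\log T)\log\log T\big)$$
for constant variances and every distribution of i.i.d. unit-norm contexts. No gap, margin, diversity or intercept assumption is used. We also prove a finite-time worst-case lower bound of order $dK\min\{d^{1/4},\sqrt{\log T}\}\log^2T$ for all algorithms. At long horizons, the optimal worst-case rate is therefore $d^{5/4}K\log^2T$, and `meTS` attains it, both up to a factor $\log(dK\log T)\log\log T$.

## 1 Overview

Aouali (2026) develops `meTS`, introduced by Aouali et al. (2023), for contextual bandits with many actions. The main guarantee is a Bayes regret bound summarized there as $\tilde{\mathcal O}\big(\sqrt{TdK_{\rm eff}(\sigma_0^2+\sigma_\Psi^2)}\big)$, where $K_{\rm eff}$ is an effective number of actions. No lower bound accompanies it.

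That analysis pays for posterior uncertainty in every round. Yet uncertainty is costly only near a tie between actions, and a Gaussian prior makes ties rare. The difficulty is that the few contexts near a tie could be exactly those about which little has been learned. We show that, on average over the prior, they are not.

### 1.1 Contributions

**1)** We replace $\sqrt T$ by $(\log T)^{2+o(1)}$ for `meTS`, uniformly over context distributions with norms bounded away from zero (Theorem 1). The theorem also covers arbitrary bounded contexts, at the price of one additive term. **2)** We give a lower bound that matches the powers of $d$, $K$ and $\log T$, and the dependence on the variances when $\sigma_0\le\sigma$ (Theorem 2). **3)** The upper bound extends to linear diffusion priors.

### 1.2 Related Work

*Square-root Bayes regret.* The analyses of hierarchical Thompson sampling by Hong et al. (2022) and Aouali et al. (2023) follow Russo and Van Roy (2014) and give $\tilde{\mathcal O}(\sqrt T)$. Zhu et al. (2026) separate the prior scale from the leading term in linear-Gaussian bandits, with the same order in $T$.

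*Logarithmic Bayes regret.* Lai (1987) found the asymptotic $\log^2T$ rate of multi-armed bandits by integrating a gap-dependent cost over the prior. Both of our theorems build on this idea. Atsidakou et al. (2023) prove finite-time versions for `BayesUCB`. Their linear-bandit bound concerns a fixed action set and involves its inverse minimum gap. They leave Thompson sampling and finite-time lower bounds open.

*Regular contexts.* Logarithmic rates are known under margin conditions combined with nondegeneracy of the contexts (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). Hamidi and Bayati (2020) obtain polylogarithmic regret for Thompson sampling under such conditions. With a margin bound alone, their general inequality gives $\tilde{\mathcal O}(T^{1/3})$. Singhvi et al. (2026) compute the limiting regret for isotropic Gaussian arms when $T$ is proportional to $d$. Our contexts may be discrete or arbitrarily ill-conditioned.

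*Gaussian surface area.* The largest Gaussian perimeter of a convex set in $\mathbb R^d$ has order $d^{1/4}$ (Ball, 1993; Nazarov, 2003). Our factor $d^{1/4}$ has the same origin. Lemma 2 adapts Nazarov's balance between radial and non-radial motion, and the contexts in Theorem 2 are modeled on his random polytope.

## 2 Setting

We use the mixed-effect linear bandit of Aouali (2026), with $K\ge2$ and known weights $b_a\in\mathbb R^L$:
$$
\begin{aligned}
\Psi=(\psi_\ell)_{\ell\in[L]}&\sim\mathcal N(\mu_\Psi,\sigma_\Psi^2I_{Ld}),\\
\theta_a&=\textstyle\sum_{\ell}b_{a,\ell}\psi_\ell+\sigma_0Z_a,&&a\in[K],\\
R_t\mid X_t,A_t,\theta&\sim\mathcal N(X_t^\top\theta_{A_t},\sigma^2),&&t\in[T].
\end{aligned}
$$
The $Z_a\sim\mathcal N(0,I_d)$ are independent of each other and of $\Psi$. Contexts are drawn i.i.d. from a distribution $\nu$ on the unit ball, independently of the parameters. Write $f_a(x)=x^\top\theta_a$. The Bayes regret is
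$$\mathcal{BR}(T)=\mathbb E\sum_{t=1}^T\big[\max_af_a(X_t)-f_{A_t}(X_t)\big].$$
We set
$$\kappa_b=\max_a\|b_a\|^2,\qquad \bar\sigma^2=\max\{\sigma^2,\ \sigma_0^2+\kappa_b\sigma_\Psi^2\},\qquad \chi=\frac{\bar\sigma}{\min\{\sigma,\sigma_0\}}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Algorithm

Let $H_t$ be the history before round $t$, excluding $X_t$. The algorithm draws the effects from their posterior, draws each action parameter given those effects, and plays the action with the largest sampled reward. This is exact posterior sampling. Hence, given $H_t$ and $X_t=x$, the action $A_t$ is independent of the true parameters and equals $a$ with probability
$$p_{t,a}(x)=\mathbb P(g_a(x)>0\mid H_t),\qquad g_a(x)=f_a(x)-\max_{b\ne a}f_b(x).$$
We call $g_a$ the *margin* of action $a$. The algorithm needs neither $\nu$ nor $T$.

## 4 Analysis

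### 4.1 Main Result

Define
$$\alpha=\min\{d^{1/4},\sqrt{\log T}\},\qquad \mathcal L_T=\min\big\{\log(KT),\ \log(dK\chi\log T)\,\log\log T\big\}.$$

**Theorem 1.** *For every $\nu$, every $T\ge16$ and every $\rho\in(0,1]$, `meTS` satisfies*
$$\mathcal{BR}(T)\le C\,\frac{\bar\sigma^2}{\rho\,\sigma_0}\,\alpha\,dK\,\mathcal L_T\log^2T+\bar\sigma T\sqrt{2\log K}\;\mathbb E\big[\|X\|\,1\{\|X\|<\rho\}\big].$$

The second term vanishes when $\|X\|\ge\rho$ almost surely, as with normalized features or features that contain an intercept. For a fixed model, the regret is then $\mathcal O(\log^2T\,(\log\log T)^2)$.

For constant variances and $\rho$, the bound is $dK$ times logarithms. It improves on the bound of Aouali (2026) as soon as $T$ exceeds $dK$ by a polylogarithmic factor. It does not depend on the prior means, and it depends on $L$ only through $\kappa_b$.

**Remark (other Gaussian priors).** The proof uses only that $\theta$ is jointly Gaussian, $\operatorname{cov}(\theta)\succeq\sigma_0^2I_{dK}$, $\operatorname{cov}(\theta_a)\preceq\bar\sigma^2I_d$ and $\sigma\le\bar\sigma$. It therefore covers non-isotropic covariances. It also covers diffusion Thompson sampling with linear links of norm at most one (Aouali, 2026), taking $\sigma_0=\sigma_1$ and $\bar\sigma^2=\max\{\sigma^2,\sum_{\ell\le L+1}\sigma_\ell^2\}$. No factor exponential in the depth appears.

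### 4.2 Lower Bound

**Theorem 2.** *Let $d\ge6$, $K,L\ge2$, $\sigma,\sigma_0>0$, $\sigma_\Psi\ge0$ and $T\ge(dK\max\{\sigma/\sigma_0,\sigma_0/\sigma\})^C$. There exist a mean $\mu_\Psi$, weights with $\kappa_b\sigma_\Psi^2\le\sigma_0^2$, and a distribution $\nu$ on the unit sphere such that every algorithm, even one that knows $\nu$ and $T$, satisfies*
$$\mathcal{BR}(T)\ge c\,\frac{\sigma^2}{\sigma_0}\,\alpha\,dK\log^2T.$$

If $\sigma_0\le\sigma$, this instance has $\bar\sigma^2\le2\sigma^2$, so the two theorems differ by a factor $\mathcal O(\mathcal L_T)$. Shrinking all contexts by $\rho$ is equivalent to shrinking the parameters by $\rho$. Thus the factor $1/\rho$ in Theorem 1 is also necessary.

### 4.3 Sketch of Proof for Theorem 1

Lemma 1 charges the regret of a round to actions whose margin is comparable to their own uncertainty. We then compare two sets of contexts: the *slab* where $|g_a|\le\epsilon$, and the region where $a$ is optimal. Moving $\theta_a$ turns successive slabs into parts of that region, so their log-determinant contributions telescope. An average slab contributes only $\mathcal O(\epsilon\alpha d\log T)$ (Lemma 2).

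Probability matching transfers this estimate to the data that `meTS` collects (Lemma 3). This already proves the theorem with $\log(KT)$ in place of $\mathcal L_T$. The extra logarithm comes from actions played with very small probability. Such plays accumulate slowly, and a second telescoping argument over long time blocks removes most of this loss (Lemma 5).

## 5 Conclusion

With i.i.d. normalized contexts, `meTS` has nearly log-squared Bayes regret, and no algorithm is substantially better in the worst case when the prior is no wider than the noise.

Some questions remain. We have not removed the factor $\mathcal L_T$, nor replaced $\bar\sigma^2$ by $\sigma^2$ for wide priors. The analysis needs a well-specified Gaussian model and independent contexts. The square-root bound can still be the better one for short horizons, very small $\sigma_0$, or contexts near the origin.

## A Preliminaries

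In Appendices A and B, rescale rewards so that $\bar\sigma=1$. Let $\mathbb E_t,\mathbb P_t$ denote conditioning on $H_t$. Define
$$V_{t,a}=I+\sum_{i<t:\,A_i=a}X_iX_i^\top,\qquad s_{t,a}^2(x)=x^\top V_{t,a}^{-1}x,\qquad e_{t,a}(x)=\mathbb E_t|g_a(x)|.$$

**Variances.** The posterior is Gaussian with precision $\operatorname{cov}(\theta)^{-1}+\sigma^{-2}\operatorname{diag}(V_{t,a}-I)_a$. Its $a$-th diagonal block is at most $\chi^2V_{t,a}$. Discarding the data of other actions can only increase the covariance. Hence
$$s_{t,a}^2(x)/\chi^2\le\operatorname{var}_t\big(f_a(x)\mid(\theta_b)_{b\ne a}\big)\le\operatorname{var}_t f_a(x)\le s_{t,a}^2(x).\tag{1}$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives, on every trajectory,
$$\sum_t1\{A_t=a\}\,s_{t,a}^2(X_t)\le\gamma:=2d\log(1+T).\tag{2}$$

**Small contexts.** The posterior regret at $x$ is
$$r_t(x)=\mathbb E_t\max_af_a(x)-\sum_ap_{t,a}(x)\,\mathbb E_tf_a(x).$$
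It is at most $\mathbb E_t\max_a(f_a-\mathbb E_tf_a)(x)\le\|x\|\sqrt{2\log K}$. This gives the second term of Theorem 1. From now on, $\nu$ is restricted to $\{\|x\|\ge\rho\}$ without renormalization. It remains to bound the finite quantity
$$\mathcal B=\mathbb E\sum_t\int r_t\,d\nu.$$

**Matrices.** For a function $w\ge0$, write $W(w)=\int w(x)xx^\top d\nu$. For a set $S$, write $W(S)=W(1_S)$. For $B\succ0$ and $W\succeq0$, let
$$\mathcal I(W\mid B)=\log\det(B+W)-\log\det B.$$
This is increasing and concave in $W$, decreasing in $B$, and invariant under a common rescaling. It satisfies the chain rule $\mathcal I(W+W'\mid B)=\mathcal I(W\mid B)+\mathcal I(W'\mid B+W)$. If $W\preceq\mu B$ with $\mu\ge1$, and $q>1$, then
$$\operatorname{tr}\big((B+W)^{-1}W\big)\le\mathcal I(W\mid B)\le(1+\log(1+\mu))\operatorname{tr}\big((B+W)^{-1}W\big),\tag{3}$$
$$\mathcal I(W\mid B)\le\frac{\log(1+\mu)}{\log q}\,\mathcal I(qW\mid B).\tag{4}$$
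Both follow eigenvalue by eigenvalue. For (4), use that $\log(1+u)/\log(1+qu)$ increases in $u$.

Finally, let $x,y$ be $H_t$-measurable, let $B\succ0$ be random, and let $E$ be an event. Cauchy–Schwarz gives
$$\mathbb P_t(E)^2(x^\top y)^2\le\mathbb E_t\big[1_E\,x^\top B^{-1}x\big]\cdot y^\top\mathbb E_t[B]\,y.\tag{5}$$

## B Regret Proofs

### B.1 Regret in One Round

Here we fix $t,x$ and omit them from the notation.

**Lemma 1.** *Let $\zeta_0\ge\max\{2,2\log K\}$ and $\zeta_j=2^j\zeta_0$. Then*
$$r\le C\sum_a\sum_{j\ge0}\sqrt{\zeta_j}\,p_as_a\,1\{e_a\le54\sqrt{\zeta_j}\,s_a\}\,\big(4^{-j}+1\{p_a\le e^{-\zeta_j}\}\big).$$

*Proof.* Put
$$m_a=\mathbb E_tf_a,\quad \Delta_a=\max_bf_b-f_a,\quad z_a=\sqrt{2\log(e/p_a)},\quad w_{ab}=(s_a+s_b)z_a.$$
A centered Gaussian $G$ satisfies $\mathbb E[G\mid E]\le\operatorname{sd}(G)\sqrt{2\log(1/\mathbb P(E))}$, by Jensen's inequality applied to its moment generating function. So, for every $b$,
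$$r=\sum_{a\ne b}\mathbb E_t\big[(f_a-m_a-f_b+m_b)1\{g_a>0\}\big]\le\sum_{a\ne b}p_aw_{ab}.$$
Terms with $w_{ab}<r/2$ contribute at most $r/2$. Also $r=\sum_bp_b\mathbb E_t\Delta_b$, so the actions with $\mathbb E_t\Delta_b\le2r$ have $p$-mass at least $1/2$. Averaging over them gives
$$r\le4\sum_{a\ne b}p_ap_bw_{ab}\,1\{\mathbb E_t\Delta_b\le4w_{ab}\}.$$

Consider a pair counted in this sum. We have $m_a-m_b\le\mathbb E_t\Delta_b\le4w_{ab}$. The Gaussian tail bound on $p_a\le\mathbb P_t(f_a\ge f_b)$ gives $m_b-m_a\le w_{ab}$. Hence $\mathbb E_t|f_a-f_b|\le5w_{ab}$. Both $|g_a|$ and $|g_b|$ are at most $|f_a-f_b|+\Delta_b$, so $e_a,e_b\le9w_{ab}$. Charging the action with the larger width yields
$$r\le8\sum_{a,b}p_ap_bz_a\big[s_a1\{e_a\le18s_az_a\}+s_b1\{e_b\le18s_bz_a\}\big].$$

Assign to $a$ the least $j\ge0$ with $\log(1/p_a)\le2\zeta_j$. Then $z_a\le3\sqrt{\zeta_j}$. If $j\ge1$, then $p_a\le e^{-\zeta_j}$, and the actions with this index have total mass at most $Ke^{-\zeta_j}\le4^{-j}$. Sum out $b$ in the first term and $a$ in the second. ∎

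### B.2 Information in a Slab

In Appendices B.2–B.4 we fix an action $a$ and drop its index. Let $Z'\sim\mathcal N(0,I_d)$ be an auxiliary vector independent of everything else. With $\bar x=x/\|x\|$, define
$$S_\epsilon=\{x:|g(x)|\le\epsilon,\ \bar x^\top Z'\in[1,2]\},\qquad F=I/T+W(\{g>0\}),\qquad \Lambda_\epsilon=\mathcal I(W(S_\epsilon)\mid F).$$
A standard Gaussian lies in $[1,2]$ with probability above $2/15$. By Markov's inequality,
$$e_t(x)\le\epsilon/2\quad\Longrightarrow\quad\mathbb P_t(x\in S_\epsilon)\ge1/15.\tag{6}$$

**Lemma 2.** *For every $\epsilon>0$, we have $\mathbb E\Lambda_\epsilon\le C\lambda\epsilon$, where $\lambda=\alpha\gamma/(\rho\sigma_0)$.*

*Proof.* Condition on $\Psi$ and the other actions. Then $g(x)=\sigma_0x^\top Z-c_x$ with fixed numbers $c_x$. Let $\tau\ge1$ and $h=5\epsilon/(\rho\sigma_0)$. Split $S_\epsilon$ into $S^0,S^+,S^-$ according to whether $\bar x^\top Z$ lies in, above or below $[-\tau,\tau]$. With $\Lambda^\bullet=\mathcal I(W(S^\bullet)\mid F)$, we have $\Lambda_\epsilon\le\Lambda^0+\Lambda^++\Lambda^-$.

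We use the following consequence of the chain rule. If $S_1,S_2,\dots$ are disjoint and $F_i\succeq I/T+\sum_{j<i}W(S_j)$, then
$$\sum_i\mathcal I(W(S_i)\mid F_i)\le\gamma.\tag{7}$$

*Rotation.* Let $Z_\varphi=Z\cos\varphi+Z'\sin\varphi$ and $Z'_\varphi=Z'\cos\varphi-Z\sin\varphi$. This pair has the law of $(Z,Z')$. Suppose $x\in S^0$ at angle $\varphi$. Then $|\bar x^\top Z_{\varphi'}|\le\sqrt{\tau^2+4}\le3\tau$ for all $\varphi'$. Hence $\bar x^\top Z'_{\varphi+u}\ge1/2$ for $0\le u\le1/(6\tau)$.

On this interval the margin of $x$ increases at rate at least $\rho\sigma_0/2$, so it exceeds $\epsilon$ once $u\ge h$. Thus (7) applies to the sets $S^0$ at the angles $0,h,2h,\dots$ in $[0,1/(6\tau)]$. There are at least $1/(6\tau h)$ such angles, and all terms have the same expectation. Therefore
$$\mathbb E\Lambda^0\le6\tau h\gamma.$$

*Dilation.* Condition also on $Z'$ and $Z/\|Z\|$, and view $\Lambda^\pm$ as functions of $y=\log\|Z\|$. Suppose $h/\tau\le1$. If $x\in S^+$, increasing $y$ by at least $h/\tau$ makes its margin exceed $\epsilon$. If $x\in S^-$, decreasing $y$ by at least $h/\tau$ does the same, since $1-e^{-h/\tau}\ge h/(2\tau)$.

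Apply (7) along each grid of spacing $h/\tau$ and integrate over its offset. This gives $\int\Lambda^\pm dy\le\gamma h/\tau$. By Stirling's inequality, the density of $\log\|Z\|$ is at most $\sqrt{d/\pi}$. Hence
$$\mathbb E\Lambda^\pm\le\sqrt d\,\gamma h/\tau.$$
This also holds if $h/\tau>1$, because $\Lambda^\pm\le\gamma$.

Taking $\tau=d^{1/4}$ gives $\mathbb E\Lambda_\epsilon\le Cd^{1/4}\gamma h$. Alternatively, $\Lambda^\pm\le T\nu(S^\pm)$ and $\mathbb P(x\in S^\pm)\le he^{-\tau^2/2}$. Taking $\tau=\sqrt{2\log T}$ gives $\mathbb E\Lambda_\epsilon\le C\sqrt{\log T}\,\gamma h$. ∎

### B.3 Counting Plays Near a Tie

For $0<v\le1/2$, $\epsilon>0$ and $\zeta\ge0$, define
$$\mathcal C_t=\{x:v<s_t^2(x)\le2v,\ e_t(x)\le\epsilon/2,\ p_t(x)\le e^{-\zeta}\},\qquad N(v,\epsilon,\zeta)=\mathbb E\sum_{t=1}^T\int_{\mathcal C_t}p_t\,d\nu.$$
Put $M_t=W(p_t)$ and $\bar M_t=M_t+I/T$. The definition of $p_t$ gives $\mathbb E_tF=\bar M_t$.

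Let $\mathbb E_t^*$ denote conditioning on $(H_t,\Psi,\theta,Z')$. Under this conditioning, action $a$ is still played at $x$ with intensity $p_t(x)\nu(dx)$.

**Lemma 3.** *We have $v\,N(v,\epsilon,0)\le C\lambda\epsilon$.*

*Proof.* Write $S=S_\epsilon$ and $y_t=V_t^{-1}x$, and define
$$\omega_t(x)=1\{x\in\mathcal C_t\}\,y_t^\top\bar M_ty_t/(6v).$$
By the Sherman–Morrison formula, $y_t^\top M_ty_t\le2\,\mathbb E_t^*[s_t^2(x)-s_{t+1}^2(x)]$. The decrements made while $s_t^2(x)\le2v$ sum to at most $2v$. Also, $\|y_t\|^2\le s_t^2(x)$. Hence, for all $t$ and $x$,
$$\mathbb E_t^*\sum_{i=t}^T\omega_i(x)\le1.\tag{8}$$

Let $B_t=F+\sum_{i=t}^TW(1_S\,\omega_ip_i)$. Since $\omega_i$ is $H_i$-measurable, (8) gives
$$\mathbb E_t\sum_{i\ge t}\omega_ip_i=\mathbb E_t\Big[1\{g>0\}\sum_{i\ge t}\omega_i\Big]\le p_t.$$
Thus $\mathbb E_tB_t\preceq2\bar M_t$. For $x\in\mathcal C_t$, apply (5) and (6) with $y=y_t$ to get
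$$v^2/225\le12v\,\omega_t(x)\,\mathbb E_t\big[1_S(x)\,x^\top B_t^{-1}x\big].$$
Multiply by $p_t(x)/v$, integrate, and sum over $t$. By (3) and the chain rule,
$$vN(v,\epsilon,0)\le C\,\mathbb E\sum_t\operatorname{tr}\big(B_t^{-1}(B_t-B_{t+1})\big)\le C\,\mathbb E\,\mathcal I(B_1-F\mid F).$$
By (8), $\mathbb E_1^*[B_1-F]\preceq W(S)$. Concavity bounds the last expectation by $\mathbb E\Lambda_\epsilon$, and Lemma 2 finishes the proof. ∎

### B.4 Rarely Played Actions

Set $\beta=4\sqrt{\log T}$, $\delta=e^{-\beta^2/8}=T^{-2}$ and $\Gamma=4\chi\beta^2$. Define
$$\eta_t(x)=\mathbb E_t\max_bf_b(x)-\max_b\mathbb E_tf_b(x).$$
This is a nonnegative supermartingale, and $\eta_t\le r_t$.

**Lemma 4.** *Fix $t$, $x$ and $\epsilon>0$.*

*(i) If $s_t>\Gamma\epsilon$, then $\mathbb P_t(g\ge-\epsilon)\le8p_t+\delta$.*

*(ii) If $\max\{s_t,e_t\}>\Gamma\epsilon$, then $\mathbb P_t(|g|\le\epsilon)\le K(8\eta_t/\epsilon+\delta)$.*

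*Proof.* A Gaussian $G$ with standard deviation at least $\beta\epsilon$ satisfies
$$\mathbb P(G\ge-\epsilon)\le8\,\mathbb P(G\ge\epsilon)+\delta.\tag{9}$$
Indeed, shifting a standard Gaussian to the right by at most $2/\beta$ multiplies its density on $(-\infty,\beta]$ by at most $e^2<8$. The shifted mass above $\beta$ is at most $\delta$.

For (i), condition on the other actions and apply (1) and (9) to $g$.

For (ii), suppose the probability exceeds the stated bound. Then $\eta_t\le\epsilon$. Let $\hat a$ maximize the posterior mean and put $D_b=f_b-f_{\hat a}$. On $\{|g|\le\epsilon\}$, both $a$ and its best competitor are within $\epsilon$ of the maximum. So some $b\ne a$ satisfies
$$\mathbb P_t(D_a\ge-\epsilon,\ D_b\ge-\epsilon)>8\eta_t/\epsilon+\delta.$$

Let $D\in\{D_a,D_b\}$. Markov's inequality gives $\mathbb P_t(D\ge\epsilon)\le\eta_t/\epsilon$, so (9) forces $\operatorname{sd}_t(D)<\beta\epsilon$. Since $\mathbb E_tD\le0$ and $\mathbb P_t(D\ge-\epsilon)>\delta$, we get $|\mathbb E_tD|\le\epsilon+\beta^2\epsilon/2$. Thus $\mathbb E_t|D|\le\beta^2\epsilon$.

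Now $|g|\le|D_a|+2|D_b|+(\max_cf_c-f_{\hat a})$, so $e_t\le4\beta^2\epsilon$. By (1), $s_t\le\chi\operatorname{sd}_t(f_a-f_b)\le2\chi\beta\epsilon$. These two bounds contradict the hypothesis. ∎

**Lemma 5.** *Let $Q=dK\chi\log T$. There is an absolute constant $C_0$ such that, for $C_0\log Q\le\zeta\le2\log T$ and $\epsilon=160\sqrt{v\zeta}$,*
$$\epsilon N(v,\epsilon,\zeta)\le C\lambda\log Q+CKe^{-\zeta/2}(\mathcal B+1)\log T.$$

*Proof.* Write $S=S_\epsilon$, $q=\lfloor e^{\zeta/4}\rfloor$ and $n_k=q^k$. Let $J\le2\log T$ be the number of indices $k\ge0$ with $n_k\le T$. Put $\mu=\Gamma^2\epsilon^2\gamma/v$, so that $1\le\mu\le CQ^4$. For $C_0$ large enough,
$$q\ge\max\{4\mu,\ 8\gamma J,\ d\Gamma J\zeta\log T\},\qquad\log q\ge\zeta/5.$$

**(I) Blocks.** Let $t_k$ be the first $t\in[n_k,T]$ with $\operatorname{tr}(V_t^{-1}M_t)\le\gamma/n_k$, or $T+1$ if there is none. These are stopping times, with $1=t_0\le\dots\le t_J=T+1$. By (2),
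$$\mathbb E_{t_k}^*\sum_{t\ge t_k}\operatorname{tr}(V_t^{-1}M_t)\le\gamma.$$
Every round in $[n_{k+1},t_{k+1})$ has trace above $\gamma/n_{k+1}$. Therefore $\mathbb E^*_{t_k}[t_{k+1}-t_k]\le2n_{k+1}$. Define
$$\phi_k(x)=1_S(x)\,\mathbb E^*_{t_k}\sum_{t_k\le t<t_{k+1}}p_t(x)1\{x\in\mathcal C_t\}.$$
Using (6), the bound $p_t\le q^{-4}$ on $\mathcal C_t$, and (2), respectively, we obtain
$$N(v,\epsilon,\zeta)\le15\sum_k\mathbb E\int\phi_k\,d\nu,\qquad\phi_k\le2n_kq^{-3}1_S,\qquad\int\phi_k\,d\nu\le\gamma/v.\tag{10}$$
Blocks with $t_k=T+1$ contribute nothing and are ignored below.

**(II) Contexts with a large width or margin.** Let $O_k=\{x:\max\{s_{t_k}(x),e_{t_k}(x)\}\le\Gamma\epsilon\}$. Since $t_k\ge n_k$, optional stopping gives
$$n_k\,\mathbb E\int\eta_{t_k}\,d\nu\le\sum_{t\le n_k}\mathbb E\int\eta_t\,d\nu\le\mathcal B.$$
Lemma 4(ii) and (10) then yield
$$\epsilon\sum_k\mathbb E\int_{O_k^c}\phi_k\,d\nu\le CJKq^{-3}(\mathcal B+\epsilon T\delta).$$
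Since $\epsilon T\delta\le C$, this is covered by the second term of the lemma.

**(III) The remaining contexts.** Put $\phi'_k=\phi_k1_{O_k}$ and $\mathcal I_k=\mathcal I(W(\phi'_k)\mid V_{t_k})$. Let $Y$ be the sum of $X_tX_t^\top$ over the rounds of block $k$ with $A_t=a$ and $X_t\in\mathcal C_t\cap S\cap O_k$. Add these terms to $V_{t_k}$ in order. The running matrix is at most $V_t$, so each term raises its log-determinant by at least $v/2$. Since $\mathbb E^*_{t_k}Y=W(\phi'_k)$, concavity gives
$$v\int\phi'_k\,d\nu\le2\mathcal I_k.\tag{11}$$

Let $P_k=2\gamma V_{t_k}/n_k$. The definition of $t_k$ ensures $P_k\succeq\bar M_{t_k}$. Let $U_k=\{x:s_{t_k}(x)>\Gamma\epsilon\}$ and $F_k=F+W(S\cap U_k)$. Lemma 4(i) gives $\mathbb E_{t_k}F_k\preceq9\bar M_{t_k}$. Thus the event $G_k=\{\operatorname{tr}(P_k^{-1}F_k)\le q\}$ satisfies $\mathbb P_{t_k}(G_k^c)\le9d/q$.

**(IV) Blocks where $G_k$ fails.** By (10), scale invariance and $4\gamma q^{-3}\le1$,
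$$\mathcal I_k\le\bar{\mathcal I}_k:=\mathcal I(W(O_k)\mid\bar M_{t_k}),$$
and $\bar{\mathcal I}_k$ is $H_{t_k}$-measurable. Set
$$S'=S_{2\Gamma\epsilon},\qquad B=F+W(O_k\cap S'),\qquad \bar B=\bar M_{t_k}+W(O_k)\succeq\mathbb E_{t_k}B.$$
For $x\in O_k$, apply (5) and (6) with $y=\bar B^{-1}x$. This gives $x^\top\bar B^{-1}x\le225\,\mathbb E_{t_k}[1_{S'}(x)\,x^\top B^{-1}x]$.

Integrate over $O_k$ and use both sides of (3), noting that $W(O_k)\preceq T\bar M_{t_k}$. We obtain $\bar{\mathcal I}_k\le C\log T\cdot\mathbb E_{t_k}\Lambda_{2\Gamma\epsilon}$. By Lemma 2,
$$\sum_k\mathbb E[1_{G_k^c}\mathcal I_k]\le CJ\frac dq\,\Gamma\lambda\epsilon\log T\le C\lambda\epsilon/\zeta.\tag{12}$$

**(V) Blocks where $G_k$ holds.** By (10), $\operatorname{tr}(V_{t_k}^{-1}W(\phi'_k))\le\mu$. Put $w_k=4\gamma q^2\phi'_k/n_k$. Then (4) and scale invariance give
$$\mathcal I_k\le\frac{C\log Q}{\zeta}\,\mathcal I(W(w_k)\mid2qP_k).$$
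Also by (10), $\sum_kw_k\le1_S$ and $\int w_j\,d\nu\le4\gamma^2q^2/(vn_j)$.

Split $\sum_{j\ge k+2}W(w_j)$ into its parts on and off $U_k$. The first part is at most $W(S\cap U_k)$. The second, multiplied by $P_k^{-1}$, has trace at most
$$\frac{n_k\Gamma^2\epsilon^2}{2\gamma}\sum_{j\ge k+2}\frac{4\gamma^2q^2}{vn_j}\le4\mu\le q.$$
So on $G_k$ we have $F+\sum_{j\ge k+2}W(w_j)\preceq2qP_k$, and hence
$$\mathcal I(W(w_k)\mid2qP_k)\le\mathcal I\Big(W(w_k)\ \Big|\ F+\sum_{i\ge1}W(w_{k+2i})\Big).$$
The right side telescopes over even $k$ and over odd $k$, each time to at most $\Lambda_\epsilon$. By Lemma 2,
$$\sum_k\mathbb E[1_{G_k}\mathcal I_k]\le C\lambda\epsilon\log Q/\zeta.\tag{13}$$

Combine (11)–(13) and use $\epsilon^2/v=160^2\zeta$. This gives $\epsilon\sum_k\mathbb E\int\phi'_k\,d\nu\le C\lambda\log Q$, which completes the proof. ∎

### B.5 Proof of Theorem 1

Apply Lemma 1. Terms with $s_a\le1/T$ contribute at most $C\sqrt{\zeta_0}$ in total. Terms containing $1\{p_a\le e^{-\zeta_j}\}$ with $\zeta_j>2\log T$ contribute at most $CK\sum_j\sqrt{\zeta_j}e^{-\zeta_j/2}\le CK$.

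Group the other terms into $\mathcal O(\log T)$ dyadic ranges $v<s_a^2\le2v$, and set $\epsilon_{v,j}=160\sqrt{v\zeta_j}$. Then
$$\mathcal B\le C(K+\sqrt{\zeta_0})+C\sum_{a,v}\Big[\sum_{j\ge0}4^{-j}\epsilon_{v,j}N_a(v,\epsilon_{v,j},0)+\sum_{j:\,\zeta_j\le2\log T}\epsilon_{v,j}N_a(v,\epsilon_{v,j},\zeta_j)\Big].$$
By Lemma 3, the first inner sum is at most $C\lambda\sum_j4^{-j}\zeta_j\le C\lambda\zeta_0$. Note also that $\lambda\ge1$.

First take $\zeta_0=2\log(KT)$. The second inner sum is empty, so $\mathcal B\le CK\lambda\log T\log(KT)$.

Next take $\zeta_0=C_1\log Q$ with $C_1\ge\max\{C_0,2\}$. The second inner sum has $\mathcal O(\log\log T)$ terms, and Lemma 5 gives
$$\mathcal B\le CC_1K\lambda\log T\,\log Q\,\log\log T+CK^2(\log T)^3Q^{-C_1/2}(\mathcal B+1).$$
For a large absolute $C_1$, the coefficient of $\mathcal B+1$ is at most $1/2$, so that term can be absorbed.

Taking the better choice gives $\mathcal B\le CK\lambda\mathcal L_T\log T$. Substituting $\lambda=2\alpha d\log(1+T)/(\rho\sigma_0)$ and undoing the rescaling proves the theorem. ∎

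## C Proof of Theorem 2

Rescale so that $\sigma_0=1$. With the constant in the theorem large enough, $d,K,\sigma,\sigma^{-1}\le T^{1/1000}$, and $T$ exceeds any absolute constant needed below. Set
$$n=d-2,\qquad\tau=\min\{n^{1/4},\sqrt{\log T}/20\},\qquad N=1+\lfloor c_1n\tau e^{\tau^2/2}\rfloor,\qquad\kappa=T^{-1/100},$$
where $c_1\le1$ is a small absolute constant. Then $\tau\ge\max\{1,c\alpha\}$ and $KN\le T^{1/200}$.

### C.1 The Instance

Choose distinct unit vectors $u_1,\dots,u_{\lfloor K/2\rfloor}\in\mathbb R^2$. Draw $y_1,\dots,y_N$ independently and uniformly from the unit sphere of $\mathbb R^n$. For a small $\iota>0$, let $\nu$ be uniform on the points
$$x_{ji}=\big(\iota u_j,\ \sqrt{1-\iota^2}\,y_i\big).$$

Put $m_{2j}=u_j/\iota$ and $m_{2j-1}=(1/\iota-\sqrt2\tau)u_j$, with $m_K=0$ if $K$ is odd. Take $b_a=\iota^2(m_a,0)$. Let the first two effects have means $\iota^{-3}$ times the first two coordinate vectors, and let the others have mean zero. Then $\mathbb Ef_a(x_{ji})=u_j^\top m_a$, and $\kappa_b\le\iota^2$ for small $\iota$.

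Fix $a=2j-1$, and let $\xi\sim\mathcal N(0,I_n)$ consist of the last $n$ coordinates of $(Z_{2j-1}-Z_{2j})/\sqrt2$. As $\iota\to0$, almost surely,
$$g_a(x_{ji})\to\sqrt2\,(y_i^\top\xi-\tau),\qquad g_a(x_{j'i})\to-\infty\quad(j'\ne j).\tag{14}$$

### C.2 Many Isolated Near Ties

Let $\Delta$ range over the powers of two in $[T^{-1/4},T^{-1/8}]$. For $x=x_{ji}$ and $a=2j-1$, let $O$ be the set of support points $x'\ne x$ with $g_a(x')>0$. Define $E_{x,\Delta}$ by four conditions:
$$-2\Delta<g_a(x)<-\Delta,\qquad\min_{x'\ne x}|g_a(x')|>\kappa,\qquad\operatorname{dist}(x,\operatorname{span}O)>\kappa,\qquad\|Z_a\|<1/\kappa.$$

We estimate its probability, including the randomness of the $y_i$, in the limit (14). With probability at least $c$, we have $n\le\|\xi\|^2\le n+\sqrt n$ and $\|Z_a\|<1/\kappa$. Condition on such values of $(Z_b)_b$. The variables $y_i^\top\xi$ are then independent, with density
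$$h(u)=h(0)\,(1-u^2/\|\xi\|^2)_+^{(n-3)/2},\qquad c\le h(0)\le C.$$
Since $\tau^4\le n$ and $n\ge4$, expanding the logarithm gives $ce^{-u^2/2}\le h(u)\le Ce^{-u^2/2}$ on $[0,\tau]$. Beyond $\tau$ we have $(\log h)'\le-\tau/6$, so $\int_\tau^\infty h\le Ce^{-\tau^2/2}/\tau$.

The first condition therefore has probability at least $c\Delta e^{-\tau^2/2}$. Given that condition, three facts hold.

- We have $\mathbb E|O|\le Cc_1n$. For small $c_1$, $|O|\le n-2$ with probability at least $3/4$.
- The second condition fails with probability at most $CN\kappa$.
- If $|O|\le n-2$, choose a unit vector $z\in\mathbb R^n$ orthogonal to $\xi$ and to the $y$-parts of $O$. The component of $y_i$ orthogonal to $\xi$ has length at least $1/\sqrt2$ and an independent uniform direction. So $|z^\top y_i|\le2\kappa$ has probability at most $C\kappa\sqrt n$. Otherwise the third condition holds.

Both $N\kappa$ and $\kappa\sqrt n$ are small. All inequalities defining $E_{x,\Delta}$ are strict, so Fatou's lemma gives $\mathbb P(E_{x,\Delta})\ge c\Delta e^{-\tau^2/2}$ for all $x,\Delta$ once $\iota$ is small enough. Fix such an $\iota$ with $\iota\sigma_\Psi\le1$. By averaging, we can then fix $y_1,\dots,y_N$ so that
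$$\sum_{x,\Delta}\mathbb P(E_{x,\Delta})/\Delta\ge cKn\tau\log T.\tag{15}$$
This choice does not depend on the algorithm.

### C.3 Change of Measure

Fix an algorithm, and let $\operatorname{Reg}(\theta)$ be its expected regret at parameter $\theta$. We may assume $\mathcal{BR}(T)\le T^{1/100}$, since otherwise the theorem already holds.

On $E_{x,\Delta}$, let $w$ be the shortest vector with $w^\top x=1$ and $w\perp O$. Then $\|w\|<1/\kappa$. Obtain $\theta^+$ from $\theta$ by replacing $\theta_a$ with $\theta_a-2g_a(x)w$. This reverses the sign of $g_a(x)$. The displacement is less than $4\Delta/\kappa<\kappa$, so the sign of $g_a$ is preserved at every other support point.

The set $O$ can thus be recovered from $\theta^+$. For fixed $O$, $\Psi$ and other actions, the map is an affine involution of $\theta_a$. Hence $\theta\mapsto\theta^+$ is injective and preserves volume on $E_{x,\Delta}$. It multiplies the prior density given $\Psi$ by at least $\exp(-4\Delta/\kappa^2-8\Delta^2/\kappa^2)\ge1/2$. Therefore
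$$\mathbb E[1_{E_{x,\Delta}}\operatorname{Reg}(\theta^+)]\le2\,\mathcal{BR}(T).$$
By Markov's inequality, outside a subset of $E_{x,\Delta}$ of probability at most $3\Delta T^{-1/100}$,
$$\operatorname{Reg}(\theta)+\operatorname{Reg}(\theta^+)\le T^{1/50}/\Delta.\tag{16}$$

Fix a parameter in $E_{x,\Delta}$ satisfying (16). Let $n_x$ be the expected number of plays of $a$ at $x$ under $\theta$. Let $\mathrm{KL}$ be the divergence of the trajectory law under $\theta$ from that under $\theta^+$. Plays of $a$ in $O$ contribute nothing to it, and every play of $a$ outside $O\cup\{x\}$ costs at least $\kappa$. The chain rule for divergence gives
$$\mathrm{KL}\le\frac{8\Delta^2}{\sigma^2}\big(n_x+\kappa^{-3}\operatorname{Reg}(\theta)\big)\le\frac{8\Delta^2n_x}{\sigma^2}+1.$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to $\{A_t=a\}$ given $X_t=x$, and sum over $t$:
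$$\operatorname{Reg}(\theta)+\operatorname{Reg}(\theta^+)\ge\tfrac12T\nu(x)\Delta\,e^{-\mathrm{KL}}.$$
With (16), $\nu(x)\ge T^{-1/200}$ and $\Delta\ge T^{-1/4}$, this forces $\mathrm{KL}\ge1+\frac13\log T$. So $n_x\ge\sigma^2\log T/(24\Delta^2)$.

Each of these plays costs at least $\Delta$. For fixed $x$, the events $E_{x,\Delta}$ are disjoint, and regrets at different contexts add. By (15),
$$\mathcal{BR}(T)\ge\frac{\sigma^2\log T}{24}\sum_{x,\Delta}\Big(\frac{\mathbb P(E_{x,\Delta})}{\Delta}-3T^{-1/100}\Big)\ge c\,\sigma^2Kn\tau\log^2T.$$
Undoing the rescaling proves the theorem. ∎
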